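\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,theorem}
\newtheorem{prp}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theorembodyfont{\rmfamily}
\newtheorem{algo}{Algorithm}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\def\ep{\varepsilon}
\def\cE{\mathcal{E}}
\def\TV{\mathrm{TV}}
\def\one{\mathbf{1}}
\newcommand{\pf}[1]{\bigskip\noindent{\bf Proof of #1.}\ \ }
\def\qed{\hfill$\Box$\bigskip}

\begin{document}
\title{Convergence of Markov Chains for Bayesian Student's $t$ Regression Models with Unknown Degrees of Freedom}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the standard Gibbs sampler for multivariate Student's $t$ regression when the degrees of freedom $\nu$ have a prior distribution.
Under the usual improper prior for the other parameters, we obtain a necessary and sufficient condition for geometric ergodicity that holds for every data set and every proper prior for $\nu$.
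The exponential, gamma and Jeffreys priors for $\nu$ all violate it, and we find the exact polynomial rate for them.
With the exponential prior of Geweke (1993), $n$ observations and $p$ covariates, the total variation distance after $t$ iterations is generically of order $t^{-(n-p)/2}$.
Integrating out the weights when updating $\nu$, interweaving, and rescaling the weights do not restore geometric ergodicity.
In contrast, an extra step that raises all the weights to a common random power gives uniform ergodicity for every proper prior for $\nu$ and almost every data set.
We also determine when the original sampler is uniformly ergodic under a conjugate prior.
\end{abstract}

\section{Introduction}

When Student's $t$ errors are used to protect a regression against outliers, the degrees of freedom $\nu$ are seldom known.
The usual Bayesian practice, following Geweke (1993), is to give $\nu$ a prior and to alternate between drawing latent gamma weights and drawing the parameters.
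The reliability of the resulting Monte Carlo standard errors depends on how fast this Markov chain converges.

The existing theory for this regression model keeps the error distribution fixed.
Under an improper prior, Roy and Hobert (2010) proved geometric ergodicity when $\nu>n-p+2$, and Hobert et al.\ (2018) treated general mixing densities with little mass near the origin.
Backlund and Hobert (2020) obtained a counterpart for conjugate priors.
Hamura (2024) showed that a conjugate prior gives uniform ergodicity however small $\nu$ is, and found a milder, data-dependent condition for the improper case.
Trace-class results were added by Hamura (2026).
For unknown tail parameters, the closest work is that of de la Cruz and Humeniy (2026), who proved geometric ergodicity in mixed models with proper priors when these parameters lie on finite grids.
Hosszejni (2021) compared samplers for a continuous $\nu$ numerically.
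Heavy tails are known to be able to destroy the geometric ergodicity of Gibbs samplers (Papaspiliopoulos and Roberts, 2008), but we know of no convergence rate for Geweke's sampler under a continuous prior for $\nu$.

This paper shows that the results for fixed $\nu$ do not carry over, and gives what replaces them.
In Section \ref{sec:geo}, we prove that, under the improper prior, geometric ergodicity holds exactly when the prior for $\nu$ stays away from an explicit threshold, which is usually zero, and satisfies a weak condition at infinity.
In Section \ref{sec:poly}, we give matching polynomial upper and lower bounds for the common priors that reach zero, and we show that a large class of modified samplers also fails to be geometrically ergodic.
In Section \ref{sec:unif}, we give a modification that is uniformly ergodic, even under the improper prior.
Throughout, the data are fixed, and we do not study how the constants depend on $n$.

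\section{The Model and Algorithm}

Let $X\in\mathbb{R}^{n\times p}$ and $Y\in\mathbb{R}^{n\times d}$, with $n,p,d\ge1$, have rows $x_i^\top$ and $y_i^\top$, and let $W=(X,Y)$ have rows $w_i^\top$.
Suppose that, independently for $i=1,\dots,n$,
\[
y_i\mid B,\Sigma,u_i\sim{\rm N}_d(B^\top x_i,\Sigma/u_i),\qquad u_i\mid\nu\sim{\rm Ga}(\nu/2,\nu/2).
\]
The prior $\Pi$ for $\nu$ is any probability measure on $(0,\infty)$, and $\nu_*\ge0$ is the infimum of its support.
Independently of $\nu$, the parameter $\theta=(B,\Sigma)$ has prior density proportional to
\[
|\Sigma|^{-(\eta+p+d+1)/2}\exp\{-\tr(\Sigma^{-1}Z^\top DZ)/2\},\qquad Z=\begin{pmatrix}-B\\ I_d\end{pmatrix},
\]
where $\eta\in\mathbb{R}$ and $D\ge O$ is a matrix of order $p+d$.
The choice $D=O$, $\eta=-p$ gives $|\Sigma|^{-(d+1)/2}$, which we call the \emph{standard improper prior}.
The choices $D>O$, $\eta>d-1$ give the normal-inverse Wishart priors, which we call \emph{conjugate}.
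Put $N=n+\eta$.
We always assume that $N>d-1$ and $W^\top W+D>O$, which are needed to define the sampler, and that the posterior is proper.

Let $U={\rm Diag}(u_1,\dots,u_n)$ and $H=W^\top UW+D$.
Partition $H$ so that $H_{11}$ is $p\times p$, and let $\Psi=H_{22}-H_{21}H_{11}^{-1}H_{12}$.
Write
\[
r_i=(y_i-B^\top x_i)^\top\Sigma^{-1}(y_i-B^\top x_i),\qquad v_i=\log u_i,\qquad S(v)=\sum_{i=1}^n(e^{v_i}-v_i-1).
\]
Given $\nu$, the prior density of $v$ is $\gamma(\nu)^ne^{-\nu S(v)/2}$, where
\[
\gamma(\nu)=(\nu/2)^{\nu/2}e^{-\nu/2}/\Gamma(\nu/2)\asymp\min(\nu,\nu^{1/2}).
\]
Here and below, $\lesssim$ and $\asymp$ denote one- and two-sided bounds up to positive constants.
These constants, and those written $c$ or $C$, may depend on the data and the priors.
Define
\[
M(d\nu)=\gamma(\nu)^n\Pi(d\nu),\qquad G(s)=\int e^{-\nu s/2}M(d\nu),\quad s>0.
\]
The following is Geweke's sampler, with $B$ and $\Sigma$ drawn in one block.

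\begin{algo}\label{algo:DA}
One iteration changes $\xi=(\theta,\nu)$, where $\nu$ lies in the support of $\Pi$, as follows.
\begin{itemize}
\item Draw $u_i\sim{\rm Ga}((\nu+d)/2,(\nu+r_i)/2)$ independently for $i=1,\dots,n$.
\item Draw $\Sigma^{-1}\sim{\rm Wishart}_d(N,\Psi^{-1})$ and then $B\sim{\rm N}_{p,d}(H_{11}^{-1}H_{12},H_{11}^{-1},\Sigma)$.
\item Draw $\nu$ from $e^{-\nu S(v)/2}M(d\nu)/G(S(v))$.
\end{itemize}
\end{algo}

Let $\TV_t(\xi)$ be the total variation distance from the posterior after $t$ iterations started at $\xi$.
Geometric ergodicity means that $\TV_t(\xi)\le C(\xi)\varrho^t$ for all $\xi$ and $t$, with $\varrho<1$.
Uniform ergodicity means that $C(\xi)$ can be taken constant.
The symbols $P$, $E$, $\Var$ and $\Cov$ refer to the joint posterior of $(\xi,v)$, or to the stationary chain, and $\|\cdot\|$ is the $\ell_1$ norm.

We record some elementary facts.
Given $v$, the blocks $\theta$ and $\nu$ are independent.
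Integrating out $\theta$ shows that the posterior of $(\nu,v)$ is proportional to $L(v)e^{-\nu S(v)/2}M(d\nu)dv$ and that $v$ has density
\begin{equation}\label{eq:pi}
\pi(v)\propto L(v)G(S(v)),\qquad L(v)=|U|^{d/2}|H_{11}|^{(N-d)/2}|H|^{-N/2}.
\end{equation}
The second step of the algorithm shows that, given $v$,
\begin{equation}\label{eq:chi}
V=\sum_{i=1}^nu_ir_i+\tr(\Sigma^{-1}Z^\top DZ)=\tr(\Sigma^{-1}Z^\top HZ)\sim\chi^2_{(N+p)d}.
\end{equation}
The first step shows that
\begin{equation}\label{eq:zeta}
v=\mu+\zeta,\qquad \mu_i=\mu_i(\xi)=\log\frac{\nu+d}{\nu+r_i},\qquad \sup_\xi E[e^{\|\zeta\|/4}\mid\xi]<\infty,
\end{equation}
because, given $\xi$, the $e^{\zeta_i}$ are independent gamma variables with mean one and shape at least $1/2$.
The function $S$ is convex and is asymptotic to $\sum_iv_i^2/2$ at the origin. It satisfies $S(v)\le\|v\|$ for $v\le0$, and
\begin{equation}\label{eq:S}
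S(v)\asymp\|v\|^2\quad(\|v\|\le1),\qquad S(v)\asymp\|v\|+e^{\max_iv_i}\quad(\|v\|\ge1).
\end{equation}
For each $\ep>0$, there is $c_\ep>0$ such that
\begin{equation}\label{eq:G}
G(s)\ge c_\ep e^{-(\nu_*+\ep)s/2},\qquad (\log G)'(s)\le-\nu_*/2.
\end{equation}

Some results use the condition that, for some $a>0$,
\begin{equation}\label{eq:zero}
\Pi(0,x]\asymp x^a\quad\text{as }x\downarrow0.
\end{equation}
It holds with $a=1$ for exponential priors, with $a$ equal to the shape for gamma priors, and with $a=1/2$ for the independence Jeffreys prior of Fonseca et al.\ (2008).
Under (\ref{eq:zero}), we have $\Pi(x/A,x]\gtrsim x^a$ for a large constant $A$ and small $x$.
Hence $M(0,x]\asymp x^{n+a}$ for small $x$, and the upper bound holds for all $x$.
Splitting the integrals at the points $2^k/s$, $k\ge0$, then gives
\begin{equation}\label{eq:Gpoly}
G(S(v))\asymp S(v)^{-n-a},\qquad E[\nu^2\mid v]\lesssim S(v)^{-2},\qquad \|v\|\ge1.
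\end{equation}

The data enter our conditions only through ranks.
For $J\subset\{1,\dots,n\}$, let $\delta(J)$ and $\delta_1(J)$ be the nullities of $H$ and $H_{11}$ when $u_i=0$ for $i\in J$ and $u_i=1$ otherwise.
Define
\begin{equation}\label{eq:nuc}
\nu_c=\max_{J\ne\emptyset}\frac{N\delta(J)-(N-d)\delta_1(J)}{|J|}-d.
\end{equation}
A conjugate prior has $\nu_c=-d$.
Let $X_I$ and $W_I$ consist of the rows indexed by $I$, and let $\one_I$ be the indicator vector of $I$.
We call the data \emph{generic} if $\rk W_I=\min(|I|,\rk X_I+d)$ for all $I$.
For each $X$, this holds for Lebesgue almost every $Y$.
The use of the Cauchy--Binet formula in the next lemma follows Fern\'andez and Steel (1999).

\begin{lem}\label{lem:L}
We have $L\asymp e^{\lambda}$ for a Lipschitz function $\lambda$ that is linear on each cone on which the order of $0,v_1,\dots,v_n$ is fixed, and
\begin{equation}\label{eq:lam}
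2\lambda(\one_I)=d|I|+(N-d)\rk X_I-N\rk W_I,\qquad \max_{\omega\le0,\ \|\omega\|=1}2\lambda(\omega)=\nu_c.
\end{equation}
Under the standard improper prior, $\lambda$ is unchanged when a constant is added to all coordinates, and $\nu_c\ge0$, with equality if and only if $\lambda\le0$.
For generic data, $\lambda\le0$ under both the standard improper prior and the conjugate priors, so the posterior is proper for every $\Pi$.
\end{lem}

\pf{Lemma \ref{lem:L}}
Write $D=\sum_jz_jz_j^\top$. Give each $z_j$ the score $0$ and each $w_i$ the score $v_i$.
By the Cauchy--Binet formula, $|H|$ is a sum, over the bases formed from these vectors, of a positive constant times the exponential of the total score.
Thus $\log|H|$ is within a constant of the largest total score of a basis.
The greedy algorithm finds a maximizing basis from the order of the scores alone, so this maximum is linear on each of the stated cones.
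It equals $\rk W_I$ at $v=\one_I$ and $-\delta(J)$ at $v=-\one_J$.
The same reasoning applies to $H_{11}$.
This defines $\lambda$ and gives the first identity, together with
\[
2\lambda(-\one_J)=N\delta(J)-(N-d)\delta_1(J)-d|J|.
\]
The cones are generated by vectors of the forms $\one_I$ and $-\one_J$, so the second identity follows.

Under the standard improper prior, adding $1$ to every coordinate changes $2\lambda$ by $nd+(N-d)p-N(p+d)=0$.
The claims about $\nu_c$ follow.
For generic data, put $j(I)=|I|-\rk X_I$. Then
\begin{equation}\label{eq:generic}
2\lambda(\one_I)=d\,j(I)-N\min\{j(I),d\}\le0,
\end{equation}
since $N\ge\max\{j(I),d\}$ under both types of prior.
Finally, $\lambda(-\one_J)$ equals $\lambda(\one_{J^c})$ in the improper case and $-d|J|/2$ in the conjugate case.
Hence $\lambda\le0$ and $L$ is bounded.
\qed

Propriety has the following consequences.

\begin{lem}\label{lem:proper}
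{\rm(a)} We have $\nu_*\ge\nu_c$. If $\nu_*=\nu_c$, then $Ee^{\ep\|v\|}=\infty$ for every $\ep>0$.
{\rm(b)} Under (\ref{eq:zero}), $\lambda(\omega)<(n+a)\max_i\omega_i$ whenever $\max_i\omega_i>0$.
\end{lem}

\pf{Lemma \ref{lem:proper}}
For a unit vector $\omega$, consider the disjoint cubes $\rho\omega-[0,1]^n$, $\rho=3n,6n,\dots$.
If $\omega$ attains the maximum in (\ref{eq:lam}), then (\ref{eq:G}) gives $\pi\gtrsim c_\ep e^{\rho(\nu_c-\nu_*-\ep)/2}$ on these cubes for $0<\ep<1$.
Summing over the cubes proves (a).
If $\omega$ violated (b), then $\pi$ would be bounded below on the cubes by (\ref{eq:S}) and (\ref{eq:Gpoly}), which is impossible.
\qed

\section{Geometric Ergodicity}\label{sec:geo}

The next result identifies the priors for which Algorithm \ref{algo:DA} converges geometrically.

\begin{prp}\label{prp:geo}
Under the standard improper prior, Algorithm \ref{algo:DA} is geometrically ergodic if and only if $\nu_*>\nu_c$ and
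\begin{equation}\label{eq:tail}
\limsup_{x\to\infty}\frac{x^{n/2}\,\Pi(x,\infty)}{\int_{(0,x]}\nu^{n/2}\Pi(d\nu)}<\infty.
\end{equation}
For any other $(\eta,D)$, the two conditions are necessary, and they are sufficient provided that $\nu_*>0$ or (\ref{eq:zero}) holds.
\end{prp}

Condition (\ref{eq:tail}) is the stochastic compactness condition of Feller (1967), applied to $\nu^{n/4}$.
It holds if $\int\nu^{n/2}\Pi(d\nu)<\infty$ or if $\Pi(x,\infty)\asymp x^{-b}$ for some $b>0$, and it fails for slowly varying tails.
The condition $\nu_*>\nu_c$ is the important one.
Under the standard improper prior, it fails \emph{for every data set} if the support of $\Pi$ reaches zero, while any truncation away from zero satisfies it for generic data.
Under a conjugate prior, it always holds.
If $\Pi$ is a point mass, we may take $\ep=0$ in the proof of Lemma \ref{lem:proper}(a), so that propriety alone implies $\nu_*>\nu_c$.
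Thus the failure is caused by estimating $\nu$.

The proof uses no drift function.
The Markov operator $Kf=E[E[f\mid v]\mid\xi]$ is self-adjoint on $L^2$, with spectrum in $[0,1]$.
For a bounded function $f$ of $\xi$, put
\[
g(v)=E[f\mid v],\qquad \cE(f)=E[f(f-Kf)]=E\Var(f\mid v).
\]
Then
\begin{equation}\label{eq:var}
\Var f=\cE(f)+\Var g,\qquad \cE(f)\le E\{f(\xi)-\tilde f(v)\}^2\quad\text{for every }\tilde f.
\end{equation}
We say that $K$ has a spectral gap if $\Var f\lesssim\cE(f)$ uniformly in $f$.
As in the two-scale method of Grunewald et al.\ (2009), we bound derivatives of $g$ by conditional variances of $f$.
We then apply Hardy's inequality (see Muckenhoupt, 1972) along rays in the space of log weights.
Large values of $\nu$ correspond to $v$ near the origin, and this region needs a separate argument.

\begin{lem}\label{lem:ball}
Assume (\ref{eq:tail}) and fix $\rho_1>0$.
Then, uniformly in bounded $f$, we have $E[(g-b)^2;\|v\|\le\rho_1]\lesssim\cE(f)$ for some $b\in[\inf f,\sup f]$.
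\end{lem}

\pf{Lemma \ref{lem:ball}}
On the ball $\|v\|\le\rho_1$, we have $L\asymp1$ and $p(\theta\mid v)\gtrsim p_0(\theta)$, where $p_0$ is the uniform density on a fixed compact ball in the parameter space.
Let $F(\nu)=\int f(\theta,\nu)p_0(\theta)d\theta$.
By conditional independence and Jensen's inequality,
\begin{equation}\label{eq:Fg}
\int_{\|v\|\le\rho_1}\int\{F(\nu)-g(v)\}^2e^{-\nu S(v)/2}M(d\nu)dv\lesssim\cE(f).
\end{equation}
Fix a large $k_0$. For $k\ge k_0$, let $b_k$ be the $M$-average of $F$ over $(0,2^k]$, and put
\[
\beta_k=2^{-kn/2}M(0,2^k],\qquad e_k=2^{-kn/2}\int_{(0,2^k]}(F-b_k)^2dM.
\]
The shells $\{2^{-k-1}<S\le2^{-k}\}$ are disjoint, lie in the ball, and have volume of order $2^{-kn/2}$.
On the $k$th shell, $e^{-\nu S/2}\ge e^{-1/2}$ for $\nu\le2^k$.
Since an average minimizes the mean squared error, (\ref{eq:Fg}) gives $\sum_ke_k\lesssim\cE(f)$.
Jensen's inequality also gives $\beta_k(b_{k+1}-b_k)^2\le2^{n/2}e_{k+1}$.

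By (\ref{eq:tail}),
\[
\sum_{j\ge k}\beta_j\lesssim\beta_k+\int_{(2^k,\infty)}\nu^{-n/2}dM\lesssim\beta_k+\Pi(2^k,\infty)\lesssim\beta_k.
\]
These tail sums therefore shrink by a fixed factor at each step, so $\beta_k\lesssim e^{-2c(k-j)}\beta_j$ for $k\ge j$.
With $b=b_{k_0}$, we obtain
\[
\beta_k^{1/2}|b_k-b|\lesssim\sum_{j=k_0}^{k-1}e^{-c(k-j)}\beta_j^{1/2}|b_{j+1}-b_j|,
\]
and Young's convolution inequality gives $\sum_k\beta_k(b_k-b)^2\lesssim\cE(f)$.
Consequently,
\begin{align*}
\int(F-b)^2\min(1,\nu^{-n/2})dM&\lesssim\sum_k2^{-kn/2}\int_{(0,2^k]}(F-b)^2dM\\
&=\sum_k\{e_k+\beta_k(b_k-b)^2\}\lesssim\cE(f).
\end{align*}
The integral of $e^{-\nu S/2}$ over the ball is at most $C\min(1,\nu^{-n/2})$.
Thus (\ref{eq:Fg}) also holds with $b$ in place of $g(v)$, and the lemma follows from $(g-b)^2\le2(F-g)^2+2(F-b)^2$.
\qed

For $\|\omega\|=1$ and $\rho>0$, put $q_\omega(\rho)=\rho^{n-1}\pi(\rho\omega)$ and $s_\omega(\rho)=S(\rho\omega)$.
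In polar coordinates, the law of $v$ is $q_\omega(\rho)d\rho\,\sigma(d\omega)$ for a finite measure $\sigma$ on the unit sphere.
By convexity, $s_\omega'(\rho)$ and $s_\omega(\rho)/\rho$ are nondecreasing, and $s_\omega'(\rho)\ge S(\omega)\ge c$ for $\rho\ge1$.

\begin{lem}\label{lem:ray}
There is $\rho_0\ge1$ such that, uniformly in $\omega$ and $\tau\ge\rho\ge\rho_0$, the ratio $q_\omega(\tau)/q_\omega(\rho)$ is at most a constant times
\begin{itemize}
\item[\rm(a)] $\exp\{-c\,s_\omega'(\rho)(\tau-\rho)\}$, if $\nu_*>\max(0,\nu_c)$;
\item[\rm(b)] $\exp\{-c(\tau-\rho)\}$, if (\ref{eq:zero}) holds and $\nu_c<0$;
\item[\rm(c)] $(\rho/\tau)^{1+a}$, if (\ref{eq:zero}) holds and $\lambda\le0$.
\end{itemize}
\end{lem}

\pf{Lemma \ref{lem:ray}}
We may replace $q_\omega(\rho)$ by $\rho^{n-1}e^{\rho\lambda(\omega)}G(s_\omega(\rho))$.
For (a), choose $c>0$ with $\nu_*-2c>\max(0,\nu_c)$.
As $\rho\to\infty$, $s_\omega'(\rho)=\sum_i\omega_i(e^{\rho\omega_i}-1)$ increases to $1$ if $\omega\le0$ and to $\infty$ otherwise.
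By (\ref{eq:lam}), the function
\[
(\nu_*/2-c)s_\omega'(\rho)-\lambda(\omega)-(n-1)/\rho
\]
is eventually positive for each $\omega$.
It is increasing in $\rho$ and continuous in $\omega$, so by compactness it is positive for all $\omega$ beyond some $\rho_0$.
By (\ref{eq:G}), the logarithmic derivative of our replacement is then at most $-cs_\omega'$, which proves (a).

Under (\ref{eq:zero}), the ratio is of order
\[
(\tau/\rho)^{n-1}e^{(\tau-\rho)\lambda(\omega)}\{s_\omega(\rho)/s_\omega(\tau)\}^{n+a}\le(\rho/\tau)^{1+a}e^{(\tau-\rho)\lambda(\omega)},
\]
which proves (c).
If $\nu_c<0$, continuity gives $\ep>0$ such that $\lambda(\omega)\le-c$ whenever $\max_i\omega_i\le\ep$, and (b) follows for these $\omega$.
On the compact set where $\max_i\omega_i\ge\ep$, we have $s_\omega(\rho)\asymp e^{\rho\max_i\omega_i}$, and Lemma \ref{lem:proper}(b) gives $\lambda(\omega)-(n+a)\max_i\omega_i\le-2c$.
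The ratio is then at most $C(1+\tau-\rho)^{n-1}e^{-2c(\tau-\rho)}$, which completes (b).
\qed

\begin{lem}\label{lem:hardy}
Assume (\ref{eq:tail}).
Uniformly in bounded $f$, for some $b\in[\inf f,\sup f]$, we have $E(g-b)^2\lesssim\cE(f)$ in cases {\rm(a)} and {\rm(b)} of Lemma \ref{lem:ray}, and $E[(g-b)^2/(1+\|v\|^2)]\lesssim\cE(f)$ in case {\rm(c)}.
\end{lem}

\pf{Lemma \ref{lem:hardy}}
The law of $\xi$ given $v\ne0$ is a fixed measure tilted by $\exp\{-\sum_iu_ir_i/2-\nu S(v)/2\}$.
This is an exponential family at an interior parameter value, so $g$ is smooth and
\[
\partial_\rho g(\rho\omega)=-\frac12\Cov\Big(f,\ \sum_i\omega_iu_ir_i+\nu s_\omega'(\rho)\ \Big|\ v=\rho\omega\Big).
\]
By (\ref{eq:chi}) and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CR}
\{\partial_\rho g(\rho\omega)\}^2\lesssim\Var(f\mid v)\{1+s_\omega'(\rho)^2E[\nu^2\mid v]\}.
\end{equation}
Let $\rho\ge1$.
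Since $E[\nu^2\mid v]$ is a nonincreasing function of $S(v)$, the last factor is at most $Cs_\omega'(\rho)^2$.
Under (\ref{eq:zero}) it is bounded, by (\ref{eq:Gpoly}) and $s_\omega'\lesssim s_\omega$.

Let $q>0$ be integrable on $[\rho_0,\infty)$, with $Q(\rho)=\int_\rho^\infty q$, and let $\phi$ be bounded and locally Lipschitz with $\phi(\rho_0)=0$.
Tonelli's theorem gives $\int\phi^2q\le2\int|\phi\phi'|Q$, and hence
\begin{equation}\label{eq:hardy}
\int_{\rho_0}^\infty\phi^2q\le4\int_{\rho_0}^\infty(\phi')^2Q^2/q.
\end{equation}
Take $b$ from Lemma \ref{lem:ball} with $\rho_1=\rho_0+1$, and take $\phi(\rho)=\min(\rho-\rho_0,1)\{g(\rho\omega)-b\}$.
In cases (a) and (b), take $q=q_\omega$. Then $Q^2/q$ is at most $Cq_\omega/(s_\omega')^2$ and $Cq_\omega$, respectively.
In case (c), take $q=q_\omega/\rho^2$. Then $Q\lesssim q_\omega/\rho$, so $Q^2/q\lesssim q_\omega$.
In each case, (\ref{eq:CR}) bounds the right side of (\ref{eq:hardy}) by a constant times
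\[
\int_{\rho_0}^\infty\Var(f\mid v=\rho\omega)q_\omega(\rho)d\rho+\int_{\rho_0}^{\rho_1}\{g(\rho\omega)-b\}^2q_\omega(\rho)d\rho.
\]
Integrating over $\omega$ and applying Lemma \ref{lem:ball} finishes the proof.
\qed

The last lemma lets us start the chain anywhere.

\begin{lem}\label{lem:start}
For every state $\xi=(\theta,\nu)$, the ratio $h_\xi(v)=p(v\mid\xi)/\pi(v)$ belongs to $L^2(\pi)$, and it is bounded if $\nu>\nu_*$.
The same holds for the density $k_\xi$ of $K(\xi,\cdot)$ with respect to the posterior.
\end{lem}

\pf{Lemma \ref{lem:start}}
As a function of $v$,
\[
h_\xi(v)\propto|H_{11}|^{d/2}|\Psi|^{N/2}e^{-\sum_iu_ir_i/2}e^{-\nu S/2}/G(S).
\]
Since $\Psi\le H_{22}$ and $u_i\lesssim1+S$, (\ref{eq:G}) gives $h_\xi\le C(\xi,\ep)e^{\{\ep-(\nu-\nu_*)/2\}S}$ for every $\ep>0$.
This proves boundedness when $\nu>\nu_*$.
Also, $\int h_\xi^2\pi=\int h_\xi(v)p(v\mid\xi)dv<\infty$, because $S$ has a finite exponential moment given $\xi$.
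Finally, $k_\xi$ is a conditional expectation of $h_\xi$.
\qed

\pf{Proposition \ref{prp:geo}}
\emph{Sufficiency.}
The hypotheses put us in case (a) or (b) of Lemma \ref{lem:ray}; for the standard improper prior, this uses $\nu_c\ge0$.
By Lemma \ref{lem:hardy} and (\ref{eq:var}), $K$ has a spectral gap, so its norm $\varrho$ on mean-zero functions is less than one.
Lemma \ref{lem:start} then gives $\TV_{t+1}(\xi)\le(Ek_\xi^2)^{1/2}\varrho^t$.

\emph{Necessity of $\nu_*>\nu_c$.}
A reversible, geometrically ergodic chain has a spectral gap (Roberts and Rosenthal, 1997, Theorem 2.1).
We deduce exponential integrability in the manner of Aida and Stroock (1994).
Let $f=\exp\{\ep\min(\|\mu\|,R)\}$ and $\tilde f=\exp\{\ep\min(\|v\|,R)\}$.
By (\ref{eq:var}) and (\ref{eq:zeta}), for small $\ep$,
\[
\Var f\lesssim\cE(f)\le E[f^2(e^{\ep\|\zeta\|}-1)^2]\lesssim\ep^2Ef^2.
\]
Fix $\ep$ so small that $\Var f\le Ef^2/4$ for every $R$.
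If $z$ is a median of $\|\mu\|$, then
\[
(3Ef^2/4)^{1/2}\le Ef\le e^{\ep z}+(Ef^2/2)^{1/2},
\]
so $Ef^2$ is bounded in $R$.
Hence $Ee^{\ep\|\mu\|}<\infty$, and $Ee^{\ep\|v\|}<\infty$ by (\ref{eq:zeta}).
Lemma \ref{lem:proper}(a) gives $\nu_*>\nu_c$.

\emph{Necessity of (\ref{eq:tail}).}
Fix $A>1$ and let $x\ge A$ be large.
Take $f=1(\nu>x)$ and $\tilde f=1(S<A/x)$.
For $s\le1$, the set $\{S<s\}$ has volume of order $s^{n/2}$, and $L\asymp1$ on it.
Integrating over $\{S<1/\nu\}$ shows that $\Var f\gtrsim\Pi(x,\infty)$, and integrating over $\{S<A/x\}$ shows that
\[
P(\nu\le x,\ S<A/x)\lesssim(A/x)^{n/2}\int_{(0,x]}\nu^{n/2}\Pi(d\nu).
\]
By Lemma \ref{lem:L} and (\ref{eq:S}), $L\lesssim e^{CS}$.
Thus $Le^{-\nu S/2}\lesssim e^{-A/8}e^{-\nu S/8}$ when $\nu>x$ and $S\ge A/x$.
Since $\int e^{-\nu S/8}dv=\gamma(\nu/4)^{-n}\asymp\gamma(\nu)^{-n}$, it follows that $P(\nu>x,\ S\ge A/x)\lesssim e^{-A/8}\Pi(x,\infty)$.
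The spectral gap and (\ref{eq:var}) now give
\[
\Pi(x,\infty)\le C(A/x)^{n/2}\int_{(0,x]}\nu^{n/2}\Pi(d\nu)+Ce^{-A/8}\Pi(x,\infty),
\]
with $C$ independent of $A$ and $x$.
Choosing $A$ with $Ce^{-A/8}\le1/2$ proves (\ref{eq:tail}).
\qed

\section{Polynomial Ergodicity When the Prior is Improper}\label{sec:poly}

Throughout this section, we use the standard improper prior and assume (\ref{eq:zero}).
Then $\nu_*=0$, and Lemmas \ref{lem:L} and \ref{lem:proper} show that propriety is equivalent to $\lambda\le0$.
Call a nonempty set $I$ \emph{tight} if $\lambda(\one_I)=0$.
Let $m$ be the largest number of sets in a strictly increasing chain of tight sets, and put
\[
\kappa=n+a-m>0.
\]
By (\ref{eq:lam}), the full set is tight, and so is any $I$ for which $X_I$ has independent rows. Hence $m\ge p+1$.
Suppose that the data are generic and $n>p+d$.
By (\ref{eq:generic}), $I$ is then tight only if $j(I)\in\{0,N\}$.
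As elements are added one at a time, $j$ moves from $0$ to $N$ in steps of at most one, so $m\le n-(N-1)=p+1$.
Thus $\kappa=n-p-1+a$ in this case.

\begin{prp}\label{prp:poly}
Assume (\ref{eq:tail}).
For every starting point $\xi$ of Algorithm \ref{algo:DA}, there are positive constants $c(\xi)$ and $C(\xi)$ such that
\[
c(\xi)\,t^{-\kappa/2}\le\TV_t(\xi)\le C(\xi)\,t^{-\kappa/2},\qquad t\ge1.
\]
\end{prp}

For generic data with $n>p+d$, the rate is $t^{-(n-p)/2}$ under an exponential prior, whatever the value of $d$.
The proof also shows that the stationary chain has strong mixing coefficients $O(t^{-\kappa/2})$.
If $\kappa>2$, Ibragimov's theorem (see Jones, 2004) therefore gives a central limit theorem for every function with a posterior moment of order greater than $2\kappa/(\kappa-2)$.
For large $n$, this is only slightly more than geometric ergodicity would require.

\pf{Proposition \ref{prp:poly}}
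Let $T=\max_iv_i-\min_iv_i\le\|v\|$.
We first show, without using (\ref{eq:tail}), that
\begin{equation}\label{eq:mass}
P(T>R)\asymp P(\|v\|>R)\asymp R^{-\kappa},\qquad R\ge1.
\end{equation}
Fix an ordering of the coordinates.
Let $I_k$ index the $k$ largest, and let $\ell_k$ be the gap between the $k$th and $(k+1)$th largest.
The map $v\mapsto(\max_iv_i,\ell_1,\dots,\ell_{n-1})$ preserves volume, and $\lambda(v)=\sum_{k<n}\ell_k\lambda(\one_{I_k})$ by Lemma \ref{lem:L}.
At most $m-1$ of these coefficients vanish, and the others are negative.
Hence $\int_{\|v\|\le R}L\,dv\lesssim R^m$.
Since $G(S(v))\lesssim\|v\|^{-n-a}$ for $\|v\|\ge1$, summing over dyadic shells gives the upper bounds in (\ref{eq:mass}).

For the lower bounds, choose an ordering for which $m-1\ge1$ coefficients vanish.
Let the corresponding gaps lie in $(R,2R)$, the other gaps in $(0,1)$, and $\max_iv_i$ in $(-R,0)$.
This region has volume $R^m$, and on it $T>R$, $L\asymp1$ and $S\asymp R$.
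This proves (\ref{eq:mass}).
By (\ref{eq:zeta}), also $P(\|\mu\|>R)\asymp R^{-\kappa}$.

\emph{Upper bound.}
Let $0\le f\le1$.
By (\ref{eq:var}), case (c) of Lemma \ref{lem:hardy}, and (\ref{eq:mass}),
\[
\Var f\le CR^2\cE(f)+CR^{-\kappa},\qquad R\ge1,
\]
where we may take $C\ge1$.
This is a weak Poincar\'e inequality, and we use it in the standard way (R\"ockner and Wang, 2001; Andrieu et al., 2022).
Choosing $R$ so that the last term is $(\Var f)/2$ gives $\cE(f)\gtrsim(\Var f)^{1+2/\kappa}$.
Put $z_t=\Var K^tf$.
Since $K^2\le K$,
\[
z_t-z_{t+1}\ge\cE(K^tf)\gtrsim z_t^{1+2/\kappa}.
\]
Thus $z_t^{-2/\kappa}$ increases by at least a constant at each step, and $z_t\lesssim t^{-\kappa/2}$ uniformly in $f$.
Every state has $\nu>0=\nu_*$, so $k_\xi$ is bounded by Lemma \ref{lem:start}.
Therefore,
\[
|K^{2t+1}f(\xi)-Ef|=|\Cov(K^tk_\xi,K^tf)|\le C(\xi)t^{-\kappa/2}.
\]
The upper bound follows because $\TV_t(\xi)$ is nonincreasing in $t$.

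\emph{Lower bound.}
Let $\phi(x)=\min\{(x-1)_+,1\}$, and take $f=\phi(\|\mu\|/R)$ and $\tilde f=\phi(\|v\|/R)$.
Both vanish if $\|\mu\|$ and $\|\zeta\|$ are at most $R/2$.
By (\ref{eq:var}) and (\ref{eq:zeta}),
\[
\cE(f)\le R^{-2}E[\|\zeta\|^2;\|\mu\|>R/2]+P(\|\zeta\|>R/2)\lesssim R^{-2-\kappa}.
\]
Since $1-x^t\le t(1-x)$ on $[0,1]$, the stationary chain satisfies
\[
E\{f(\xi^{(1)})-f(\xi^{(t+1)})\}^2=2E[f(f-K^tf)]\le2t\cE(f).
\]
Now start at $\xi$.
The law $P_\xi$ of the successive draws $(v^{(1)},\xi^{(1)},v^{(2)},\dots)$ has the bounded density $h_\xi(v^{(1)})$ with respect to the stationary law.
If $\|\mu(\xi^{(t+1)})\|>2R$, then either $\|v^{(1)}\|>R/2$, or $\|v^{(1)}-\mu(\xi^{(1)})\|>R/2$, or $f(\xi^{(t+1)})-f(\xi^{(1)})=1$.
We bound the first event by (\ref{eq:zeta}) and the others by comparison with the stationary law, and obtain
\[
P_\xi(\|\mu(\xi^{(t+1)})\|>2R)\le C(\xi)(e^{-R/8}+tR^{-2-\kappa}).
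\]
The posterior probability of $\{\|\mu\|>2R\}$ is at least $cR^{-\kappa}$.
Taking $R=At^{1/2}$, with $A$ large depending on $\xi$, gives $\TV_{t+1}(\xi)\ge cR^{-\kappa}/2$ for all $t\ge1$.
\qed

One might hope to repair the sampler by updating $\nu$ more cleverly.
The next result rules this out.

\begin{prp}\label{prp:barrier}
Consider a Markov chain on $(\theta,\nu,u)$ whose iteration consists of a fixed finite number of updates.
Suppose that each update preserves the posterior and leaves unchanged either $\theta$ or all the ratios $u_i/u_j$.
If, from every starting point $x$, the law of $\theta$ after $t$ iterations is within $C(x)\ep_t$ of its posterior in total variation, then $\ep_t\gtrsim(t\log t)^{-\kappa}$ for large $t$.
In particular, the chain is not geometrically ergodic.
\end{prp}

This covers separate updates of $B$ and $\Sigma$ given $u$, as in Geweke (1993).
It covers any update of $(\nu,u)$ given $\theta$, including Metropolis steps, drawing $\nu$ with the weights integrated out, and the ancillary and interweaving updates of Hosszejni (2021).
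It also covers the Haar PX-DA step of Roy and Hobert (2010), which rescales $u$ before $\theta$ is redrawn, and all combinations of these updates.

\pf{Proposition \ref{prp:barrier}}
Let $\widetilde T=\max_i\log(1+r_i)-\min_i\log(1+r_i)$, which depends only on $\theta$.
Then
\[
\Delta=|T-\widetilde T|\le2\max_i|\log\{u_i(1+r_i)\}|.
\]
We have $u_i(1+r_i)\ge e^{\zeta_i}$ because $(\nu+d)(1+r_i)\ge\nu+r_i$.
Also, $E[u_ir_i]<\infty$ by (\ref{eq:chi}), and $Eu_i<\infty$ because $L$ is bounded and $u_i$ has prior mean one.
Hence $P(\Delta>z)\lesssim e^{-cz}$, and (\ref{eq:mass}) gives $P(\widetilde T>2R)\gtrsim R^{-\kappa}$.

Each update fixes $T$ or $\widetilde T$.
It therefore changes $\widetilde T$ by at most the sum of the values of $\Delta$ before and after it.
In stationarity, every intermediate state has the posterior law, so a union bound gives $P(|\widetilde T^{(t)}-\widetilde T^{(0)}|>R)\lesssim te^{-cR/t}$.
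Choose a set of starting points, of positive posterior probability, on which $C(x)$ and $\widetilde T$ are at most some $C_0$.
Conditioning on a start in this set gives
\[
P(\widetilde T>2R)-C_0\ep_t\lesssim te^{-cR/t},\qquad R\ge C_0.
\]
Taking $R=At\log t$ with $A$ large proves the claim.
\qed

\section{Uniform Ergodicity}\label{sec:unif}

Both obstructions in Proposition \ref{prp:geo} concern the radius $\|v\|$, which is large for small $\nu$ and small for large $\nu$.
This suggests redrawing the radius, which amounts to raising the weights to a common power.

\begin{algo}\label{algo:power}
One iteration changes $\xi=(\theta,\nu)$ as follows.
\begin{itemize}
\item Draw $u$ as in Algorithm \ref{algo:DA}, and let $v_i=\log u_i$.
\item Draw $\tau>0$ from the density proportional to $\tau^{n-1}L(\tau v)G(S(\tau v))$, and replace every $u_i$ by $u_i^{\tau}$.
\item Draw $\theta$ and $\nu$ as in Algorithm \ref{algo:DA}, using the new weights.
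\end{itemize}
\end{algo}

The extra draw is univariate, and $G$ is a function of one variable that depends only on $n$ and $\Pi$.
The algorithm is the Haar PX-DA construction of Liu and Wu (1999), with powers in place of the usual rescalings.
Its operator norm and asymptotic variances are therefore no larger than those of Algorithm \ref{algo:DA} (Hobert and Marchev, 2008).
Radial updates were used in another setting by Ostmeyer (2024).

\begin{prp}\label{prp:power}
For generic data, under the standard improper prior or a conjugate prior, Algorithm \ref{algo:power} is uniformly ergodic for every $\Pi$.
More generally, for any data and any $(\eta,D)$, it is uniformly ergodic if $\lambda\le0$ or if case {\rm(a)} or {\rm(b)} of Lemma \ref{lem:ray} holds.
\end{prp}

Condition (\ref{eq:tail}) is not needed here.
Under the standard improper prior, the result covers every proper posterior except the boundary case $\nu_*=\nu_c>0$, which we do not settle.

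\pf{Proposition \ref{prp:power}}
The second step keeps $\omega=v/\|v\|$ and draws a new radius from the density proportional to $q_\omega$.
It is a Gibbs update in polar coordinates, so the posterior is preserved.
By (\ref{eq:S}), $S(\rho\omega)\gtrsim\min(\rho,\rho^2)$.
Hence, uniformly in $\omega$,
\[
\int_0^\infty\rho^{n-1}G(S(\rho\omega))d\rho\lesssim\int\gamma(\nu)^n(\nu^{-n}+\nu^{-n/2})\Pi(d\nu)\lesssim1.
\]
If $\lambda\le0$, then $L$ is bounded, and so $\sup_\omega\int_0^\infty q_\omega<\infty$.
In cases (a) and (b), the same display bounds $\int_0^{\rho_0}q_\omega$, and Lemma \ref{lem:ray} gives $\int_{\rho_0}^\infty q_\omega\lesssim q_\omega(\rho_0)\lesssim1$.

The density $\pi$ is bounded below on the compact set $\{1\le\|v\|\le2\}$.
Thus, from any state, the new $v$ lies in this set with probability at least some $c>0$.
On this set, the conditional law of $(\theta,\nu)$ dominates a constant multiple of $p_0(\theta)d\theta\,e^{-C\nu}M(d\nu)$, with $p_0$ as in the proof of Lemma \ref{lem:ball}.
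This is a minorization on the whole state space, and Doeblin's theorem gives uniform ergodicity.
The first claim follows from Lemma \ref{lem:L}.
\qed

Finally, we determine how much of the uniform ergodicity theorem of Hamura (2024) survives for the unmodified sampler.

\begin{prp}\label{prp:conj}
Under a conjugate prior, Algorithm \ref{algo:DA} is uniformly ergodic if and only if $\nu_*>0$ and $\int\nu^{n/2}\Pi(d\nu)<\infty$.
\end{prp}

With a conjugate prior and an exponential $\Pi$, for example, the chain is geometrically but not uniformly ergodic.
The sufficiency proof uses two ideas from Hamura (2024): the prior controls the residuals, and exponential tilting gives a stochastic bound.

\pf{Proposition \ref{prp:conj}}
The moment condition says that $M$ is finite.
Since $D>O$, (\ref{eq:chi}) gives $\sum_ir_i\lesssim V$.
Thus, after one iteration, $\sum_ir_i$ is tight uniformly in the starting point.

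Suppose that $\nu_*>0$ and $M$ is finite.
Tilting by a decreasing function gives $P(\nu>x\mid v)\le M(x,\infty)/M(0,\infty)$.
For large $A$, one iteration therefore enters $\{\nu_*\le\nu\le A,\ \sum_ir_i\le A\}$ with probability at least $1/2$.
From this set, the density of the next $u$ is bounded below on $[2,3]^n$.
Hence $K^2$ is minorized on the whole state space.

Suppose that $\nu_*=0$.
Take starting points along which $\nu+\sum_ir_i\to0$, which is possible by letting $\Sigma^{-1}\to O$.
By (\ref{eq:zeta}), every $u_i\to\infty$ in probability, and so $S\to\infty$.
The new $\nu$ then tends to $\nu_*=0$ in probability by (\ref{eq:G}), and so does each new $r_i\le V/u_i$.
By induction, $\nu\to0$ in probability after any fixed number of iterations.
Thus $\sup_\xi\TV_t(\xi)=1$ for every $t$.

Suppose that $M$ is infinite.
Take starting points with $\theta$ fixed and $\nu\to\infty$.
Then every $u_i\to1$ in probability, so $S\to0$ and $G(S)\to\infty$.
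Since $P(\nu\le x\mid v)\le M(0,x]/G(S)$, the new $\nu$ tends to infinity in probability, while the new residuals are tight.
Induction again gives $\sup_\xi\TV_t(\xi)=1$ for every $t$.
\qed

\end{document}
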